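# A Short Convergence Proof for the Model Parallel Proximal Gradient Algorithm under Stale Synchronism

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is spread over many machines, each machine has to work with outdated copies of the parameters held by the others. Zhou, Yu, Dai, Liang and Xing proved that the proximal gradient algorithm for this setting, msPG, has finite length and converges to a critical point, provided that the objective is a Kurdyka-Łojasiewicz (KŁ) function, the iterates are bounded, and the objective eventually decreases sufficiently at every step. We give a short, self-contained proof of their theorem over the same range of step sizes. The proof tracks the tail sum of the squared steps, which is monotone whatever the delays are. It consists of two elementary estimates and one telescoping inequality. It does not use the sufficient decrease assumption, and it needs the KŁ property at only one limit point.

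## 1 Introduction

Regularized learning problems commonly take the composite form

$$\min_{\mathbf x\in\mathbb R^d}\ F(\mathbf x),\qquad F(\mathbf x)=f(\mathbf x)+\sum_{i=1}^p g_i(x_i),\tag{P}$$

with a smooth loss $f$ and a possibly nonsmooth penalty $g_i$ on each block $x_i$ of parameters. Neither part has to be convex. The algorithm msPG of Zhou et al. [18] gives each block to one machine. The machines take proximal gradient steps, may skip clocks, and see each other's blocks with a bounded delay.

The main theorem of [18], its Theorem 2, says that the whole iterate sequence converges to a critical point. Its proof adapts the KŁ analysis of descent methods [2, 4], and the adaptation has two costs. Skipped updates and discontinuous penalties make it laborious to show that objective values converge along subsequences. Delays can make the objective increase, so descent has to be assumed.

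This note avoids both costs. Our contributions are: 1). We show that a single quadratic lower bound on $F$ at each iterate does all the nonsmooth analysis, so that convergence of objective values never has to be proved. 2). We evaluate the desingularizing function at the tail sum of the squared steps. The delay window then telescopes directly. 3). We obtain the theorem of [18] without sufficient decrease, and we show by example that this assumption can fail for every admissible step size.

Definitions are in §2 and the algorithm is in §3. The results are stated and compared with the existing proof in §4, and they are proved in full in the appendices. Earlier work is credited in §5, and §6 concludes.

## 2 Preliminaries

Let $h:\mathbb R^d\to(-\infty,+\infty]$ be proper and closed (lower semicontinuous). All norms are Euclidean.

**Definition 1 (Subgradients and critical points, [12]).** For $\mathbf x\in\operatorname{dom}h$, write $\mathbf u\in\hat\partial h(\mathbf x)$ if
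$$h(\mathbf z)\ge h(\mathbf x)+\langle\mathbf u,\mathbf z-\mathbf x\rangle+o(\|\mathbf z-\mathbf x\|)\quad\text{as }\mathbf z\to\mathbf x.$$
The set $\partial h(\mathbf x)$ consists of all limits of vectors $\mathbf u^k\in\hat\partial h(\mathbf x^k)$ with $\mathbf x^k\to\mathbf x$ and $h(\mathbf x^k)\to h(\mathbf x)$. The point $\mathbf x$ is *critical* if $\mathbf 0\in\partial h(\mathbf x)$.

The only fact we need about these sets is the immediate inclusion $\hat\partial h(\mathbf x)\subseteq\partial h(\mathbf x)$.

**Definition 2 (Proximal map).** For $\eta>0$,
$$\operatorname{prox}^\eta_h(\mathbf x):=\operatorname*{argmin}_{\mathbf z}\ h(\mathbf z)+\tfrac1{2\eta}\|\mathbf z-\mathbf x\|^2.$$

**Definition 3 (KŁ property, [2, 4]).** The function $h$ has the *KŁ property* at $\bar{\mathbf x}\in\operatorname{dom}\partial h$ if there are a neighborhood $X$ of $\bar{\mathbf x}$, a number $\lambda>0$, and a continuous concave function $\varphi:[0,\lambda)\to\mathbb R_+$, with $\varphi(0)=0$ and with $\varphi'$ continuous and positive on $(0,\lambda)$, such that
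$$\varphi'\big(h(\mathbf x)-h(\bar{\mathbf x})\big)\,\|\mathbf u\|\ge1\tag{1}$$
whenever $\mathbf x\in X$, $0<h(\mathbf x)-h(\bar{\mathbf x})<\lambda$ and $\mathbf u\in\partial h(\mathbf x)$. One calls $\varphi$ a *desingularizing function*. A *KŁ function* has this property at every point of $\operatorname{dom}\partial h$.

## 3 Problem Formulation

Write $\mathbf x=(x_1,\dots,x_p)$ with $x_i\in\mathbb R^{d_i}$, let $g(\mathbf x)=\sum_ig_i(x_i)$, and let $\nabla_if$ be the $i$-th block of $\nabla f$. We work in the setting of [18].

**Assumption 1.** *In problem* (P):

1. *Both $f$ and $g$ are bounded below.*
2. *The function $f$ is differentiable, $\nabla f$ is $L_f$-Lipschitz, and $\nabla_if$ is $L_i$-Lipschitz on $\mathbb R^d$. We put $L:=\sum_iL_i$.*
3. *The function $g$ is proper and closed.*

Each $g_i$ is then proper, closed and bounded below, so its proximal map has nonempty values. Integrating $\nabla f$ along a segment gives the usual bound
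$$|f(\mathbf z)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle|\le\tfrac{L_f}2\|\mathbf z-\mathbf x\|^2.\tag{2}$$

At clock $t=0,1,\dots$, the *global model* is $\mathbf x(t)=(x_1(t),\dots,x_p(t))$. Machine $i$ sees only its *local model*
$$\mathbf x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_p(\tau^i_p(t))\big),\qquad 0\le\tau^i_j(t)\le t,$$
and is active at the clocks in a set $T_i$. From an arbitrary $\mathbf x(0)$, the algorithm runs
$$\begin{cases}x_i(t+1)\in\operatorname{prox}^\eta_{g_i}\big(x_i(t)-\eta\nabla_if(\mathbf x^i(t))\big),&t\in T_i,\\ x_i(t+1)=x_i(t),&t\notin T_i.\end{cases}\tag{msPG}$$

**Assumption 2.** *There is an integer $s\ge0$ such that, for all $i,j,t$:*

1. *$t-\tau^i_j(t)\le s$;*
2. *$T_i$ contains one of the clocks $t,\dots,t+s$.*

In [18] it is also assumed that $\tau^i_i(t)=t$. We will not need this.

## 4 Convergence Analysis

The main theorem includes the claim that the limit is critical. We therefore first reprove [18, Theorem 1].

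**Theorem 1 (Asymptotic consistency).** *Under Assumptions 1 and 2, every run of msPG with $0<\eta<(L_f+2Ls)^{-1}$ has the following properties:*

1. *$\sum_t\|\mathbf x(t+1)-\mathbf x(t)\|^2<\infty$;*
2. *$\|\mathbf x(t+1)-\mathbf x(t)\|\to0$, and $\|\mathbf x(t)-\mathbf x^i(t)\|\to0$ for each $i$;*
3. *the global and local models have the same limit points, and these are critical for $F$.*

The proof is in Appendix A. Let $w_t^2$ be the sum of the $2s+2$ most recent squared steps at clock $t$. After the first $s+1$ clocks, every block of $\mathbf x(t)$ is the output of a recent proximal step. Adding the inequalities that define these steps gives a quadratic that lies below $F$, touches it at $\mathbf x(t)$, and has slope $O(w_t)$ there. At a limit point the slope is zero, which proves criticality.

**Theorem 2 (Finite length).** *In the setting of Theorem 1, suppose that $\{\mathbf x(t)\}$ has a limit point $\mathbf x^*$ at which $F$ has the KŁ property. Then*
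$$\sum_{t=0}^\infty\|\mathbf x(t+1)-\mathbf x(t)\|<\infty,\qquad\sum_{t=0}^\infty\|\mathbf x^i(t+1)-\mathbf x^i(t)\|<\infty\quad(i=1,\dots,p),$$
*and the global model and all local models converge to the critical point $\mathbf x^*$.*

A bounded sequence has a limit point, and by Theorem 1 that point lies in $\operatorname{dom}\partial F$. Hence Theorem 2 applies whenever $\{\mathbf x(t)\}$ is bounded and $F$ is a KŁ function. It therefore contains [18, Theorem 2], which makes these two assumptions and also requires, for some $\alpha>0$ and all large $t$,
$$F(\mathbf x(t+1))\le F(\mathbf x(t))-\alpha\|\mathbf x(t+1)-\mathbf x(t)\|^2.\tag{3}$$

The proof is in Appendix B. It uses a multiple $r_t$ of the tail sum of the squared steps, which satisfies
$$2r_t\le\big[F(\mathbf x(t))-F(\mathbf x^*)\big]+w_t^2/\eta.$$
One of the two terms on the right is at least $r_t$. If it is the first, the KŁ inequality bounds $w_t$ from below in terms of $r_t$. If it is the second, we have such a bound already. Since $w_t^2$ is proportional to a decrement of $r_t$, either bound gives a telescoping estimate for $w_t$.

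The closest proof is the original one [18, Appendices A and B]. The journal version [17] also assumes sufficient decrease in its KŁ theorem. We keep the estimate from [18] that gives square summability, and the other steps change as follows.

| Task | Proof in [18] | Present proof |
|---|---|---|
| Bound a subgradient | Optimality conditions and subdifferential calculus, with active and idle clocks treated separately | Slope of the lower bound (6) |
| Show that limit points are critical | Convergence of each $g_i$ over windows around a subsequence, then closedness of the graph of $\partial F$ | Limit of (6) |
| Enter the region where (1) holds | Assumption (3), constancy of $F$ on the compact limit set, and the uniformized KŁ lemma of [4] | (6) at $\mathbf z=\mathbf x^*$, in one ball that the iterates cannot leave |
| Sum the step lengths | Weighted AM–GM inequality, then absorption of a double sum of delayed steps | Telescoping of (10) |

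Removing (3) is a real gain in generality, even for strongly convex problems (see Appendix C).

**Example 1.** *There is a strongly convex quadratic program in three variables, with a schedule of staleness $s=2$, that has the following property. For every $0<\eta<(L_f+2Ls)^{-1}$, the hypotheses of Theorem 2 hold, but $F(\mathbf x(t+1))>F(\mathbf x(t))$ for infinitely many $t$.*

## 5 Related Work

The model of bounded delays, and the summation argument for square summability, go back to the theory of partially asynchronous iterations [3, 13]. Our estimate (7) is the version in [18], with its boundary term retained. Inequality (6) says that a certain vector is a proximal subgradient [12]. For the synchronous proximal gradient method, limit points are known to be stationary in this proximal sense; see [8] and its references. The closing induction, which keeps the iterates in a ball, is standard [1, 2].

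Davis [5] analyzes an asynchronous method with one block update per clock, without assuming descent of the objective. He builds a Lyapunov function of several consecutive iterates and assumes that it is KŁ. Rules for separable sums ([14], [15, Proposition 2.1]) can transfer the KŁ property to functions of this kind, and so offer another route to removing (3). That route adds a lifting and a calculus rule to the usual descent analysis. Other KŁ frameworks for nonmonotone methods assume decrease relative to the largest recent objective value [9, 10], or treat smooth objectives under summability conditions on the errors [11].

Two ideas in Appendix B have clear precedents. Deducing integrability from a bound on the tail integral of a square is a known device for evolution equations; see Feireisl and Simondon [6]. Enlarging the desingularizing function so that it dominates a square root appears in the analysis of momentum methods [7]. Closest to our case distinction is Yang [16], who uses $2\varphi(r/2)+\sqrt r$ and a two-case argument for randomized block updates with exact gradients. There, $r$ is the objective gap of a monotone method. Here it is the tail sum of the squared steps, and this choice handles the lack of descent and the delay window together.

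## 6 Conclusion

The convergence of msPG follows from a quadratic lower bound at each iterate, a bound on sums of squared steps, and the KŁ inequality at one point. The argument covers nonconvex and discontinuous penalties, skipped updates, arbitrary desingularizing functions and the full step size range of [18]. It does not require the objective to decrease.

# Supplementary Materials

## A Proof of Theorem 1

Put $\mathbf x(t):=\mathbf x(0)$ for $t<0$, and write
$$F_t:=F(\mathbf x(t)),\qquad\delta_t:=\|\mathbf x(t+1)-\mathbf x(t)\|,\qquad w_t:=\Big(\sum_{k=t-2s-1}^{t}\delta_k^2\Big)^{1/2}.$$
We use the positive constants $a:=\frac14(\frac1\eta-L_f-2Ls)$ and $C:=\frac p\eta+L\sqrt{2s+1}$.

Suppose that $\mathbf y=(x_1(\tau_1),\dots,x_p(\tau_p))$ with all $\tau_j\in[t-q,t]$. Each block of $\mathbf x(t)-\mathbf y$ is then a sum of at most $q$ increments. Applying Cauchy-Schwarz in each block and adding gives
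$$\|\mathbf x(t)-\mathbf y\|^2\le q\sum_{k=t-q}^{t-1}\delta_k^2.\tag{4}$$
In particular, $\|\mathbf x(t)-\mathbf x^i(t)\|\le\sqrt s\,w_t$.

For $k\in T_i$, the point $x_i(k+1)$ minimizes $g_i$ plus a quadratic. Expanding that quadratic about $x_i(k+1)$ gives, for all $z\in\mathbb R^{d_i}$,
$$g_i(z)\ge g_i(x_i(k+1))+\langle u_i(k),z-x_i(k+1)\rangle-\tfrac1{2\eta}\|z-x_i(k+1)\|^2,\tag{5}$$
where $u_i(k):=\frac1\eta\big(x_i(k)-x_i(k+1)\big)-\nabla_if(\mathbf x^i(k))$. Every machine is active at one of the clocks $0,\dots,s$, so $F_t$ is finite for $t>s$.

**The lower bound.** *For each $t>s$ there is a vector $\mathbf v(t)$ with $\|\mathbf v(t)\|\le Cw_t$ such that*
$$F(\mathbf z)\ge F_t+\langle\mathbf v(t),\mathbf z-\mathbf x(t)\rangle-\tfrac1\eta\|\mathbf z-\mathbf x(t)\|^2\qquad\text{for all }\mathbf z.\tag{6}$$
*In particular, $\mathbf v(t)\in\hat\partial F(\mathbf x(t))$.*

Let $k_i$ be the last clock in $T_i$ strictly before $t$. Then $k_i\ge t-s-1$ and $x_i(k_i+1)=x_i(t)$. Set $v_i(t):=\nabla_if(\mathbf x(t))+u_i(k_i)$. Sum (5) over $i$ with $k=k_i$, and add the lower bound on $f(\mathbf z)$ that (2) gives at $\mathbf x(t)$. Since $L_f\le1/\eta$, this yields (6). The blocks of $\mathbf x^i(k_i)$ date from clocks in $[t-2s-1,t]$, so by (4),
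$$\|v_i(t)\|\le\tfrac1\eta\delta_{k_i}+L_i\|\mathbf x(t)-\mathbf x^i(k_i)\|\le\big(\tfrac1\eta+L_i\sqrt{2s+1}\big)w_t.$$
Summing over $i$ gives $\|\mathbf v(t)\|\le Cw_t$.

**The bound on squared steps.** *For $n>t>s$,*
$$F_n+2a\sum_{k=t}^{n-1}\delta_k^2\le F_t+\tfrac{Ls}2w_t^2.\tag{7}$$

Let $k>s$ and $\Delta_i:=x_i(k+1)-x_i(k)$. We have
$$g_i(x_i(k+1))-g_i(x_i(k))\le-\langle\nabla_if(\mathbf x^i(k)),\Delta_i\rangle-\tfrac1{2\eta}\|\Delta_i\|^2.$$
For $k\in T_i$ this is (5) at $z=x_i(k)$, and for $k\notin T_i$ both sides vanish. Sum over $i$ and add the upper bound on $f(\mathbf x(k+1))$ from (2):
$$\begin{aligned}F_{k+1}-F_k+\tfrac12\big(\tfrac1\eta-L_f\big)\delta_k^2&\le\sum_i\big\langle\nabla_if(\mathbf x(k))-\nabla_if(\mathbf x^i(k)),\Delta_i\big\rangle\\ (\text{by (4) and }\|\Delta_i\|\le\delta_k)\quad&\le L\,\delta_k\Big(s\sum_{l=k-s}^{k-1}\delta_l^2\Big)^{1/2}\le\frac L2\Big(s\,\delta_k^2+\sum_{l=k-s}^{k-1}\delta_l^2\Big).\end{aligned}$$
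Now sum over $k=t,\dots,n-1$. Each $\delta_l^2$ occurs in at most $s$ of the inner sums, and the terms with $l<t$ total at most $s\,w_t^2$. This proves (7).

**Proof of the three assertions.** Since $F$ is bounded below, (7) with $t=s+1$ gives item 1. Hence $w_t\to0$. This gives item 2, and shows that the global and local models have the same limit points.

Let $\mathbf x^*$ be a limit point. Take the lower limit in (6) along a subsequence converging to $\mathbf x^*$. Since $\mathbf v(t)\to\mathbf 0$ and $F$ is closed,
$$F(\mathbf z)\ge F(\mathbf x^*)-\tfrac1\eta\|\mathbf z-\mathbf x^*\|^2\qquad\text{for all }\mathbf z.$$
Choosing $\mathbf z\in\operatorname{dom}F$ shows that $F(\mathbf x^*)$ is finite, and then $\mathbf 0\in\hat\partial F(\mathbf x^*)$ by Definition 1. ∎

## B Proof of Theorem 2

Let $m:=2s+2$ and define
$$r_t:=a\sum_{k=t-2s-1}^\infty\delta_k^2,\qquad\text{so that}\qquad r_t\downarrow0\quad\text{and}\quad r_t-r_{t+m}=a\,w_t^2.$$
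In (7), let $n\to\infty$ along a subsequence with $\mathbf x(n)\to\mathbf x^*$, using the closedness of $F$. Then add $2aw_t^2$ to both sides. Since $2a+Ls/2\le1/\eta$, we obtain
$$2r_t\le\big[F_t-F(\mathbf x^*)\big]+w_t^2/\eta\qquad(t>s).\tag{8}$$

Take $X,\lambda,\varphi$ from Definition 3 at $\mathbf x^*$, and put
$$\psi(r):=C\varphi(r)+2\sqrt{r/\eta},\qquad0\le r<\lambda.$$
This function is continuous, increasing and concave, and $\psi(0)=0$. Let $B\subseteq X$ be an open ball about $\mathbf x^*$ whose radius $\rho$ satisfies $\rho^2/\eta<\lambda$. Because $r_t\to0$, $w_t\to0$ and $\mathbf x^*$ is a limit point, we can choose $t_0>s$ such that
$$r_{t_0}<\lambda,\qquad C\rho\,w_t+\rho^2/\eta<\lambda\ \ \text{for all }t\ge t_0,\qquad\|\mathbf x(t_0)-\mathbf x^*\|+\tfrac ma\psi(r_{t_0})<\rho.\tag{9}$$

**The telescoping inequality.** *If $t\ge t_0$ and $\mathbf x(t)\in B$, then*
$$a\,w_t\le\psi(r_t)-\psi(r_{t+m}).\tag{10}$$

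If $w_t=0$, both sides vanish. Otherwise $0<r_t<\lambda$, and by (8) one of two cases occurs.

- **Case 1: $w_t^2/\eta\ge r_t$.** Then $1\le w_t/\sqrt{\eta r_t}\le\psi'(r_t)\,w_t$.
- **Case 2: $F_t-F(\mathbf x^*)\ge r_t$.** By (6) at $\mathbf z=\mathbf x^*$ and by (9), we also have $F_t-F(\mathbf x^*)\le C\rho\,w_t+\rho^2/\eta<\lambda$. So (1) applies to $\mathbf v(t)\in\partial F(\mathbf x(t))$. As $\varphi'$ is nonincreasing,
$$1\le\varphi'\big(F_t-F(\mathbf x^*)\big)\|\mathbf v(t)\|\le C\varphi'(r_t)\,w_t\le\psi'(r_t)\,w_t.$$

In both cases, multiplying by $aw_t$ and using the concavity of $\psi$ gives
$$a\,w_t\le\psi'(r_t)\,(r_t-r_{t+m})\le\psi(r_t)-\psi(r_{t+m}).$$

**Summation.** By (9), $\mathbf x(t_0)\in B$. If $\mathbf x(t_0),\dots,\mathbf x(n)$ all lie in $B$, then (10) telescopes to
$$\sum_{t=t_0}^n\delta_t\le\sum_{t=t_0}^nw_t\le\frac1a\sum_{t=t_0}^{t_0+m-1}\psi(r_t)\le\frac ma\,\psi(r_{t_0}),$$
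and (9) puts $\mathbf x(n+1)$ in $B$ as well. By induction the bound holds for every $n$, so $\sum_t\delta_t\le\sum_tw_t<\infty$.

Thus the global model has finite length, and it converges to its limit point $\mathbf x^*$, which is critical by Theorem 1. Finally, $\|\mathbf x^i(t)-\mathbf x(t)\|\le\sqrt s\,w_t$ gives $\mathbf x^i(t)\to\mathbf x^*$ and
$$\|\mathbf x^i(t+1)-\mathbf x^i(t)\|\le\sqrt s\,w_{t+1}+\delta_t+\sqrt s\,w_t,$$
which is summable. ∎

## C Proof of Example 1

Take three scalar blocks and
$$f(\mathbf x)=\tfrac12x_1^2+\tfrac12x_2^2+\tfrac12(x_3-x_1+x_2)^2.$$
Let $g_1=g_2=0$, and let $g_3$ equal $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Assumption 1 holds, and $F$ is $\mu$-strongly convex for some $\mu>0$. Hence $F(\mathbf x)-\min F\le\|\mathbf u\|^2/(2\mu)$ for all $\mathbf u\in\partial F(\mathbf x)$, so $F$ is KŁ with $\varphi(r)=\sqrt{2r/\mu}$. Since $L_f\ge1$, every admissible step size lies in $(0,1)$.

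For $n=0,1,\dots$, let machines 1 and 2 be active at clock $3n$, and machine 3 at clocks $3n+1$ and $3n+2$. All reads are current except that $\tau^3_1(3n+1)=\tau^3_2(3n+2)=3n$. Assumption 2 holds with $s=2$.

Start from $\mathbf x(0)=(1,1,0)$. Suppose that $\mathbf x(3n)=(c,c,0)$ with $c>0$, and put $c':=(1-\eta)c$.

- At clock $3n$, both active partial gradients equal $c$. So $\mathbf x(3n+1)=(c',c',0)$.
- At clock $3n+1$, machine 3 sees $(c,c',0)$, where its partial gradient is $-\eta c$. So $\mathbf x(3n+2)=(c',c',\eta^2c)$.
- At clock $3n+2$, machine 3 sees $(c',c,\eta^2c)$, where its partial gradient is $\eta^2c+\eta c$. The gradient step reaches $-\eta^3c$, which is projected to $0$. So $\mathbf x(3n+3)=(c',c',0)$.

By induction $c=(1-\eta)^n$, so the iterates are bounded and the hypotheses of Theorem 2 hold. However, for every $n$,
$$F(\mathbf x(3n+2))-F(\mathbf x(3n+1))=\tfrac12\eta^4(1-\eta)^{2n}>0.\qquad∎$$
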